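# On the Pointwise Error in the Numerical Solution of Fredholm Equations of the First Kind with Smooth Totally Positive Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tihonov regularization, with a penalty on the $m$th derivative, for an equation of the first kind on an interval. The kernel is totally positive, is smooth in the variable of integration, and satisfies a Wronskian condition at auxiliary points to the left of the data. The data points, weights and regularization parameters are otherwise arbitrary, provided the pointwise error bound tends to zero uniformly on an interior interval. We prove that, in measure on that interval, the method acts locally as an ideal low-pass filter. The error bound is therefore asymptotic to a universal power of the diagonal of the averaging kernel, with an explicit constant. In the same sense, the method is exactly minimax whenever the parameter is a fixed multiple of the squared noise level.

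## 1. Introduction

### 1.1 The Problem and Some of Its History

An unknown function $z$ on $S=[a,b]$ is observed through
$$u_i=\Lambda_iz+e_i,\qquad \Lambda_iz=\int_SK(t_i,s)z(s)\,ds,\qquad t_1<\dots<t_N. \tag{1.1}$$
Given $m\ge1$, weights $d_i>0$ and $\alpha>0$, the method of regularization estimates $z$ by the minimizer $\hat z\in\mathcal H$ of
$$\sum d_i(\Lambda_iz-u_i)^2+\alpha\int_S(z^{(m)})^2ds. \tag{1.2}$$
Here $\mathcal H$ is a closed subspace of the Sobolev space $H^m(S)$ containing $C_c^\infty(a,b)$, so boundary conditions are allowed. We assume that no nonzero polynomial of degree $<m$ in $\mathcal H$ is annihilated by all the $\Lambda_i$.

Put $w_i=d_i/\alpha$ and $|e|_w^2=\sum w_ie_i^2$, and give $\mathcal H$ the norm $\|z\|^2=\|z^{(m)}\|_2^2+|\Lambda z|_w^2$. Let $C(s,s')=C_s(s')$ be its reproducing kernel. Then $\hat z(s)=\sum w_i(\Lambda_iC_s)u_i$, and
$$z(s)-\hat z(s)=\int_S C_s^{(m)}z^{(m)}-\sum w_i(\Lambda_iC_s)e_i. \tag{1.3}$$
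Thus $\sigma^2(s)=C(s,s)$ is the best constant in
$$|z(s)-\hat z(s)|^2\le\sigma^2(s)\big(\|z^{(m)}\|_2^2+|e|_w^2\big).$$
When $e=0$ we have $\hat z(s)=\int A(s,s')z(s')ds'$, where
$$A(s,s')=\sum w_i(\Lambda_iC_s)K(t_i,s')$$
is the averaging kernel in the sense of Backus and Gilbert [1]. The integral $\int A(s,s)ds$ is the usual number of degrees of freedom of the fit. As $\alpha\downarrow0$, both $C$ and $A$ converge uniformly, and the limits define the case $\alpha=0$.

Wahba [17] derived the bound $\sigma^2(s)$ for $\alpha=0$, in her formulas (4.14) and (4.28). She showed when it tends to zero and left open how fast. She also proposed choosing $\alpha$ from the order of magnitude of the quadrature error.

Orders of convergence were later obtained for very smooth solutions [13] and for operators which smooth by a finite number of derivatives [10]. Exact results are known in more explicit settings. For direct observations, Silverman [16] found the limiting averaging kernel of the cubic smoothing spline. For deconvolution on the whole line, Fourier analysis gives exact minimax constants [4]. The closest result to ours is that of Habermann [6]: Brownian motion on $[0,1]$, conditioned on $n$ polynomial moments of its derivative, has variance asymptotic to $\sqrt{s(1-s)}/(\pi n)$.

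There is also a large literature on sine kernel limits. It covers orthogonal polynomials and related systems [12], polynomials in several variables [8], and Sturm–Liouville eigenfunctions [3]. In particular, Lubinsky [11] proved convergence in measure for polynomials orthogonal with respect to a general compactly supported measure, on the set where its density is positive. These proofs use the algebra of polynomials or a differential equation. In general the functions $K(t_i,\cdot)$ have neither.

### 1.2 Purpose and Basic Assumptions

Throughout, $K$ is defined on $T\times S$, where $T\subset\mathbb R$, and satisfies the following.

**(A1)** All minors $\det K(t_i,s_j)$ with increasing $t_i$ and $s_j$ are nonnegative.

**(A2)** $K(t,\cdot)\in C^\infty(S)$ for each $t$.

**(A3)** $T$ contains fixed points $\tau_1<\tau_2<\cdots$, all to the left of the data points, such that for every $j$ the Wronskian of $K(\tau_1,\cdot),\dots,K(\tau_j,\cdot)$ is positive on $S$.

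The Gauss, Laplace, Stieltjes and logistic kernels are examples. We assume nothing about analyticity, singular values or the spacing of the data.

Consider any sequence of problems (1.2), with $K,m,\mathcal H$ fixed, such that $\sigma_n\to0$ uniformly on a closed interval $J\subset(a,b)$. We prove that, in measure on $J$, the rescaled averaging kernel tends to the sine kernel and
$$\sigma_n^2(s)\,A_n(s,s)^{2m-1}\longrightarrow\frac1{(2m-1)\pi^{2m}}. \tag{1.4}$$
So the kernel, the design and $\alpha$ affect the error only through the local density of degrees of freedom. The result concerns most interior points, not every point. It does not in general express $A_n(s,s)$ through the mesh width, but we work out one case where the rate is explicit.

The proof counts sign changes. The ideas of relating the zeros of derivatives to the spectrum, and of using the heat kernel and the argument principle to do so, go back to Sturm, Pólya and Wiener [15], and Logan; see Eremenko and Novikov [5].

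Section 2 contains the lemmas, Section 3 gives examples of kernels, and Section 4 proves the main theorem. Sections 5 and 6 treat the choice of $\alpha$, quadrature error and random errors.

### 1.3 A Preliminary Theorem

Let $V_I(h)$ be the number of sign changes of $h$ on an interval $I$. We use two classical facts.

*Variation diminishing* [9, Ch. 5]. A kernel with nonnegative minors does not increase the number of sign changes.

*Whitney's reduction* [18]. Suppose a matrix has nonnegative minors, and its first row is positive in columns $l-1$ and $l$ and zero after column $l$. Subtract from column $l$ the multiple of column $l-1$ which annihilates its first entry. Then all minors remain nonnegative.

Put $K_0=K$ and
$$a_j=\partial_s\log K_{j-1}(\tau_j,\cdot),\qquad D_j=(\partial_s-a_j)\cdots(\partial_s-a_1),\qquad K_j=D_jK.$$
The $a_j$ are smooth, since $K_{j-1}(\tau_j,\cdot)$ is a quotient of consecutive Wronskians in (A3). For $z\in\mathcal H$ define
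$$f_z=\sum w_i(\Lambda_iz)K(t_i,\cdot),\qquad Z_0=z,\qquad(\partial_s+a_j)Z_j=Z_{j-1},\quad Z_j(b)=0.$$
Call $z$ *admissible with $r$ breaks* if $(-1)^mz^{(2m)}+f_z=0$ away from at most $r$ points. For example, $C_s$ has one break, since
$$(-1)^mC_s^{(2m)}+f_{C_s}=\delta_s,\qquad f_{C_s}=A(s,\cdot). \tag{1.5}$$

**Theorem 1.1.** *There is a constant $c_0$, depending only on $m$, such that for $\alpha>0$, every $z$ admissible with $r$ breaks, every interval $I\subset S$ and all $i,j\ge0$,*
$$\max\{V_I(D_if_z),\,V_I(z^{(m)})\}\le V_I(Z_j)+c_0(r+i+j+1).$$

*Proof.* Border $K_j$ with the columns $K_0(t,a),\dots,K_{j-1}(t,a)$, placed in this order to the left of $S$. We claim that the bordered kernel has nonnegative minors for $t>\tau_j$.

Assume this for $j-1$. Take $\tau_j$ as first row, and take a grid $a=s_0<\dots<s_M$. Apply Whitney's reduction to the columns $s_M,\dots,s_1$ in turn. As the grid is refined, the new column at $s_l$, divided by $s_l-s_{l-1}$, tends to $K_j(t,s_l)$. The column at $s_0$ is the new border. This proves the claim.

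Integration by parts gives
$$\int_S K(t,s)z(s)ds=\sum_{l<j}\pm K_l(t,a)Z_{l+1}(a)\pm\int_SK_j(t,s)Z_j(s)ds.$$
Let $\nu$ be the number of sign changes of $(\Lambda_1z,\dots,\Lambda_Nz)$. Variation diminishing, once in each variable, gives
$$V_S(D_if_z)\le\nu\le V_S(Z_j)+j. \tag{1.6}$$
Rolle's theorem, applied between the breaks, gives on every interval $I'$
$$V_{I'}(Z_j)\le V_{I'}(D_if_z)+i+j+(2m+1)(r+1). \tag{1.7}$$
In particular, all the counts are finite. Subtract (1.7), for the two components of $S\setminus I$, from (1.6). This bounds $V_I(D_if_z)$ as required. Finally, $V_I(z^{(m)})\le V_I(f_z)+(m+1)(r+1)$ by Rolle's theorem. ∎

## 2. Lemmas on Local Limits

### 2.1 Generalities

In this section $\alpha>0$. A *blow-up* is a sequence of problems with centres $s_n$ and scales $\lambda_n$ such that $\lambda_n\operatorname{dist}(s_n,\partial S)\to\infty$. We use the variable $x=\lambda_n(s-s_n)$, multiply elements of $\mathcal H$ by $\lambda_n^{m-1/2}$, and keep the same letters. Thus $C_n$ is multiplied by $\lambda_n^{2m-1}$ and $A_n$ by $\lambda_n^{-1}$. The intervals exhaust the line, the coefficients $a_j$ tend to zero with all derivatives, and Theorem 1.1 still holds.

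For $g\in L_2(\mathbb R)$, let $z_g\in\mathcal H$ represent the functional $z\mapsto\int gz^{(m)}$. Put $Qg=z_g^{(m)}$, extended by zero, and $P=1-Q$. Then $0\le Q\le1$ and
$$\Big|\int gz^{(m)}\Big|^2\le(Qg,g)\|z\|^2,\qquad (-1)^m(Pg)^{(m)}=f_{z_g}, \tag{2.1}$$
the second relation holding inside the interval. If $g$ is a step function with $r$ jumps, then $z_g$ is admissible with $r$ breaks.

The operators $0\le P\le1$ form a compact metrizable space in the weak operator topology. Let $\mathcal L$ be the set of limits of $P_n$ along blow-ups. It is closed and is invariant under translations and dilations. We always write $Q=1-P$.

Let $\operatorname{sp}P$ be the smallest closed subset of $[0,\infty)$ such that $\widehat{Pg}(\xi)=0$ for all $g$ and almost all $\xi$ with $|\xi|$ outside it. For a bounded function $v(\xi)$, we write $vh$ for the function with Fourier transform $v\hat h$.

**Lemma 2.1.** *Let smooth functions $h_n$ converge as distributions on a bounded open interval, and have at most $q$ sign changes there. Then $|\int h_n\phi|=O(\|\phi\|_{C^q})$, uniformly in $n$, for $\phi$ supported in a fixed compact subinterval.*

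*Proof.* Let $\pi_n$ be a monic polynomial of degree $\le q$, with zeros at the sign changes, such that $\pi_nh_n$ has one sign. Interpolation at these zeros gives $\phi=\ell+\pi_n\psi$, where the coefficients of the polynomial $\ell$ and $\sup|\psi|$ are $O(\|\phi\|_{C^q})$. Multiply by a test function $\chi\ge0$ equal to 1 on the subinterval. The moments of $h_n\chi$ of order at most $q$ are bounded, and so is $\int|h_n\pi_n|\chi=|\int h_n\pi_n\chi|$. ∎

**Lemma 2.2.** *Let $Q_n\to Q\ne0$ along a blow-up, with $\operatorname{sp}Q\subset[c,\infty)$ and $c>0$. Let $z_n$ be admissible, with bounded norms and boundedly many breaks, and let $z_n^{(m)}\to y$ weakly. Then $\hat y=0$ on $(-c,c)$, and for each $j$,*
$$Z_{j,n}\to Y:=(i\xi)^{-j-m}y\quad\text{in }C^{j+m-1}_{\rm loc}.$$

*Proof.* The first assertion follows from (2.1). For the second we may assume $y\ne0$. Indeed, if $y=0$, choose a step function $g$ with $Qg\neq0$, apply the result to $z_{g,n}$ and to $z_n+z_{g,n}$, and subtract.

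The function $y$ has infinitely many sign changes outside any $[-\rho,\rho]$ (compare [5]). Otherwise $qy\ge0$ there for some polynomial $q\ne0$. Take a real Schwartz function $\kappa\neq0$ with $\hat\kappa$ supported in $(-c/2,c/2)$. Then $\int qy\kappa^2x^{2k}=0$ for all $k$, while the part over $[-\rho,\rho]$ is $O(\rho^{2k})$. Hence $y$ has compact support, $\hat y$ is entire, and $y=0$, a contradiction.

Sign changes persist under weak convergence. So by Theorem 1.1 there are bounded intervals, arbitrarily far out, each containing a zero of $Z_{j,n}$ for large $n$.

Now $Z_{j,n}$ solves a linear equation of order $j+m$ with right side $z_n^{(m)}$, whose lower coefficients tend to zero. The solution with the same initial values as $Y$ at 0 tends to $Y$ in $C^{j+m-1}_{\rm loc}$. Its difference from $Z_{j,n}$ solves the homogeneous equation. If this difference does not tend to zero, divide by the size of its initial values and pass to a subsequence. We obtain a polynomial $h\ne0$ and a constant $\mu$ such that $h+\mu Y$ has arbitrarily distant zeros. This is impossible, since $Y\to0$ at infinity. ∎

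### 2.2 Counting Zeros

We use the multipliers
$$v_1(\xi)=\xi^2e^{1-\xi^2},\qquad v_2(\xi)=\min(1,\xi^{-2}).$$
Let $\Gamma_j$ be the Gaussian with transform $e^{-j\xi^2}$. Move the Fourier integral to the line $\operatorname{Im}\xi=x/(3j)$, and use $|\xi|^l\le e^{j|\xi|^2/2}$. This gives
$$|\Gamma_j^{(l)}(x+iy)|\le\exp\Big(\frac{y^2}{2j}-\frac{x^2}{6j}\Big),\qquad0\le l\le2j. \tag{2.2}$$

**Lemma 2.3.** *For $\epsilon,\delta>0$ there is $\gamma>0$ with the following property. Let $v$ be $v_1$ or $v_2$, and let $h_j\to h$ weakly in $L_2$. In the second case let $\hat h_j=0$ on $(-1,1)$. If $|v^jh_j|\le e^{-\epsilon j}$ on $[-\delta j,\delta j]$ for infinitely many $j$, then $\hat h=0$ almost everywhere on $\{v>1-\gamma/2\}$.*

*Proof.* We may take $\epsilon\le1$, $\delta\le1/10$ and $\gamma<1$. Let $k=\lfloor\gamma j\rfloor$, and let $M=j+k$ for $v_1$ and $M=j$ for $v_2$. Consider the maximally flat filter [7]
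$$b_j=\sum_{l\le k}\binom Ml v^{M-l}(1-v)^l.$$
By the law of large numbers, $b_j$ tends boundedly and almost everywhere to the indicator of a set containing $\{v>1-\gamma/2\}$. So it suffices to prove $b_jh_j\to0$ locally uniformly.

Now $b_j$ is a combination of $v^{M-k},\dots,v^M$. For small $\gamma$, the absolute values of its coefficients have sum at most $e^{\epsilon j/4}$. We show that each of these powers, applied to $h_j$, is $O(e^{-\epsilon j/2})$ on $|x|\le\delta j/2$. Write $F=v^jh_j$, which is uniformly bounded.

For $v_1$ and $1\le l\le k$, the function $v^{j+l}h_j$ is the convolution of $F$ with $\pm e^l\Gamma_l^{(2l)}$. By (2.2) it is
$$O\big(\sqrt k\,e^k(e^{-\epsilon j}+e^{-\delta^2j/(24\gamma)})\big).$$

For $v_2$ we have $v^{j-l}h_j=\pm F^{(2l)}$, and $|F^{(i)}|\le\|h_j\|_2$ for $i<2j$. The Taylor polynomial of degree $2j-2$ at $x$ differs from $F$ by $O(e^{-j})$ within distance $\delta j/2$. Markov's coefficient inequality, $|q^{(i)}(0)|\le(\deg q)^i\max_{[-1,1]}|q|$, gives $F^{(2l)}(x)=O((4/\delta)^{2k}e^{-\epsilon j})$.

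Both bounds suffice when $\gamma$ is small. ∎

Let $j$ run through an infinite set of integers. Functions $F_j$ are called *full* if $\sup_{jI}|F_j|\ge e^{-o(j)}$ for every interval $I$. Operators $P^j\in\mathcal L$, where $j$ is an index and not a power, *reproduce* $P'$ if the following holds. For every interval $I$ there are $x_j\in jI$ such that $P^j$, with the origin moved to $x_j$, tends to $P'$.

**Lemma 2.4.** *Let $P^j$ reproduce $P'$, let $0<\omega\in\operatorname{sp}P'$, and let $g_0$ be a step function. There are step functions $g_j\to g_0$ in $L_2$, with $o(j)$ jumps, such that*
$$F_j=v_1(\xi/\omega)^jP^jg_j$$
*is full. If $P^j=P'=P$ and $\min\operatorname{sp}Q=1$, then $Y_j=v_2^jQg_j$ can be made full as well.*

*Proof.* Fix $I$ and $\epsilon$. Apply Lemma 2.3 about points $x_j$ in the middle third of $jI$. It yields a step function whose translates $g^j$ by $x_j$ satisfy
$$\sup_{jI}|v_1(\xi/\omega)^jP^jg^j|>e^{-\epsilon j}$$
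for large $j$. The same argument applies to $v_2^jQ$.

List these requirements for rational $I$ and $\epsilon$. At stage $j$ retain an initial segment of the list, with functions $g^j_l$. Let it grow so slowly that its length, the total number of jumps and $\sum_l\|g_l^j\|_2$ are at most $\log j$. Put
$$g_j=g_0+j^{-1}\sum_l\gamma_lg_l^j,$$
with the $\gamma_l$ independent and uniform on $[0,1]$. At a point where requirement $l$ is met, the value of $F_j$ or $Y_j$ is affine in $\gamma_l$, with slope exceeding $e^{-\epsilon j}/j$ in modulus. Its modulus is therefore less than $e^{-\epsilon j}/j^2$ with probability at most $2/j$. Some choice avoids all these events. ∎

For each $j$, take a blow-up with limit $P^j$. Let $W_{j,n}$ denote the function $Z_{2j-m}$ formed from $z_{g_j}$ in the $n$th problem.

**Lemma 2.5.** *There is $c_1=c_1(m)$ such that for each interval $I$, all large $j$, and then all large $n$,*
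$$V_{jI}(W_{j,n})\ge(\omega|I|/\pi-c_1)j.$$

*Proof.* By dilation let $\omega=1$. We may assume $|I|>20$. Let $I'$ be $I$ shortened by 10 at each end. Convolve an indicator $2j+1$ times with the uniform density on a unit interval. This gives $\chi\in C^{2j}$, nonnegative, supported in $jI$, equal to 1 within $7j$ of $jI'$, and with $|\chi^{(l)}|\le2^l$. Put $p=P^jg_j$ and
$$\tilde F(\zeta)=(-e)^j\int p(u)\,\partial_u^{2j}[\chi(u)\Gamma_j(\zeta-u)]\,du.$$
By (2.1), $\tilde F$ is the pointwise limit on the real line of $\pm e^j\Gamma_j*(\chi D_{2j-m}f_n)$, where $f_n=f_{z_{g_j}}$ in the $n$th problem. Gaussian convolution is variation diminishing. By Theorem 1.1 it therefore suffices to prove
$$V_{jI'}(\tilde F)\ge(|I'|/\pi-1)j. \tag{2.3}$$

Let $\zeta$ be within distance $j$ of $jI'$. Leibniz's rule and (2.2) give
$$\tilde F(\zeta)-F_j(\zeta)=O\big((9e)^je^{j/2}e^{-6j}\big)=O(e^{-2j}).$$
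Define
$$G(\zeta)=\frac1\pi\int_0^\infty v_1(\xi)^j\hat p(\xi)e^{i(\xi-1)\zeta}d\xi+e^{-i\zeta}(\tilde F-F_j)(\zeta).$$
Then $\tilde F(x)=\operatorname{Re}(e^{ix}G(x))$ for real $x$. Since $v_1(\xi)\le e^{-(\xi-1)^2}$ for $\xi\geq0$, the Cauchy–Schwarz inequality gives $G(\zeta)=O(e^{(\operatorname{Im}\zeta)^2/(4j)})$.

Divide $jI'$ into pieces of length $\delta j$, with $\delta$ small and fixed. By fullness, each piece contains a point $x_0$ with $|G(x_0)|\ge e^{-o(j)}$. Choose $|c|=1$ with $cG(x_0)>0$. Apply Jensen's formula, on the disc of radius $e\delta j$ about $x_0$, to the entire extension of $\operatorname{Re}(cG)$. For large $j$, this function has at most $2\delta^2j$ zeros on the piece.

Between these zeros, $\arg G$ stays in an interval of length $\pi$. So $\tilde F$ has at least $\ell/\pi-3$ sign changes on each such stretch of length $\ell$. The piece therefore contributes at least $\delta j/\pi-3(2\delta^2j+1)$ sign changes. Summing gives (2.3) when $\delta$ is small. ∎

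**Lemma 2.6.** *There is $c_2=c_2(m)>0$ such that, if $P^j$ reproduce $P'$, $P^j\to P$ and $0<\omega\in\operatorname{sp}P'$, then $\operatorname{sp}Q\subset[c_2\omega,\infty)$.*

*Proof.* Let $\omega=1$ and $B=\pi(c_1+2)$. Fix a step function $g_0$ and finitely many intervals $I$ of length $B$. For large $j$ and $n$, $W_{j,n}$ has at least $2j$ zeros in each $jI$.

Decompose $W_{j,n}$ as in Lemma 2.2. Its homogeneous part stays bounded as $n\to\infty$, since a nonzero polynomial of degree $<2j$ cannot have $2j$ zeros, counted with multiplicity. So a subsequence converges in $C^{2j-1}_{\rm loc}$ to a function $W$ with $W^{(2j)}=Q^jg_j$. Rolle's theorem and the interpolation remainder formula give, on each $jI$ and for large $j$,
$$|W|\le\frac{(Bj)^{2j-1}}{(2j-1)!}\int_{jI}|Q^jg_j|\le(3B)^{2j}.$$

Put $c_2=1/(7B)$. Let $\phi$ be a Schwartz function with $\hat\phi$ supported in $[-c_2,c_2]$. As before, construct $\chi_j$ equal to 1 on $[-j,j]$, with $|\chi_j^{(l)}|\le c_2^l$ for $l\le2j$ and with support in $|x|\le(1+6/c_2)j$. Choose the intervals $jI$ to cover this support. Then
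$$\int(Q^jg_j)\phi\chi_j=\int W(\phi\chi_j)^{(2j)}=O\big(j(6Bc_2)^{2j}\big)\to0.$$
The left side tends to $\int(Qg_0)\phi$, which therefore vanishes. ∎

For $0\le\Omega\le\infty$, let $\Pi_\Omega$ be the ideal low-pass filter, whose multiplier is the indicator of $|\xi|\le\Omega$.

**Lemma 2.7.** *If $P\in\mathcal L$ and the constant sequence $P$ reproduces $P$, then $P=\Pi_\Omega$ for some $\Omega$.*

*Proof.* Assume $P\ne0,1$. By Lemma 2.6, $\min\operatorname{sp}Q>0$, and by dilation we make it 1. Since $P+Q=1$, it suffices to show that each $\omega\in\operatorname{sp}P$ is at most 1.

Choose $g_j$ with both $F_j$ and $Y_j$ full, and fix an interval $I$. By Lemma 2.2, $W_{j,n}\to\pm Y_j$ in $C^d_{\rm loc}$, where $d=2j-1$. Take $n$ so large that, within distance $j$ of $jI$, the function $W=W_{j,n}$ is within $e^{-j}$ of its limit in $C^d$. There $|W^{(l)}|\le M$ for $l\le d$, with $M$ independent of $j$.

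Let $\rho=j/20$. Let $x_0$ be a point within $\rho$ of $jI$ where $|W(x_0)|\ge e^{-o(j)}$. Let $x_1,\dots,x_k$ be distinct zeros of $W$ within $\rho$ of $x_0$. We have $k<d$, since otherwise $|W(x_0)|\le M\rho^d/d!$.

Let $q$ be the Taylor polynomial of $W$ at $x_0$ of degree $d-1$. For real $x$ with $|x-x_0|\le\rho$,
$$|(q-W)^{(l)}(x)|\le M\rho^{d-l}/(d-l)!.$$
Expanding $q$ about $\operatorname{Re}\zeta$ gives, on the disc $|\zeta-x_0|\le\rho$,
$$|q(\zeta)|\le Me^{|\operatorname{Im}\zeta|}+M(2\rho)^d/d!.$$
Let $H$ be the polynomial interpolating $q$, or equivalently $q-W$, at $x_1,\dots,x_k$. Newton's formula gives $|H|\le M(3\rho)^d/d!=O(e^{-j})$ on the disc. Jensen's formula for $q-H$ now yields
$$\sum_{W(x)=0}\log^+\frac\rho{|x-x_0|}\le\frac{2\rho}\pi+o(j). \tag{2.4}$$

Divide the $\rho$-neighbourhood of $jI$ into cells of length $\delta j$. By fullness we can choose such an $x_0$ in each cell. Multiply (2.4) by $\delta j$ and sum over the cells. Since $\int\log^+(\rho/|u|)du=2\rho$, each zero in $jI$ receives weight at least $2\rho(1-\delta')$, where $\delta'\to0$ with $\delta$. So for small $\delta$ and large $j$,
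$$V_{jI}(W)\le(|I|+1)j/\pi.$$
Compare this with Lemma 2.5 and let $|I|\to\infty$. We obtain $\omega\le1$. ∎

### 2.3 From Operators to Kernels

Put
$$\Phi(x)=\frac1\pi\int_1^\infty\frac{\cos\xi x}{\xi^{2m}}d\xi,\qquad\Psi(x)=\frac{\sin x}{\pi x}.$$

**Lemma 2.8.** *Let $P_n\to\Pi_\Omega$ along a blow-up.*

*(i) If $\Omega=\infty$, then $\sigma_n\to0$ locally uniformly.*

*(ii) If $\Omega=1$, then $C_n(x,y)\to\Phi(x-y)$ locally uniformly.*

*(iii) If $\Omega=1$ and $\epsilon,R,\ell>0$, then for large $n$ the set*
$$\{|x|\le\ell:\ |A_n(x,y)-\Psi(x-y)|>\epsilon\text{ for some }y\text{ with }|y-x|\le R\}$$
*is covered by at most $c_0$ intervals of length $4R+2$.*

*(iv) If $\Omega=0$, then $\liminf_n\max_{[0,\ell]}\sigma_n\to\infty$ as $\ell\to\infty$.*

*Proof.* Let $r=\lfloor c_0\rfloor+1$. In (i) and (ii), let $x_n\to x$ and put $z_n=C_n(x_n,\cdot)/\sigma_n(x_n)$. Then $\|z_n\|=1$ and $z_n(x_n)=\sigma_n(x_n)$.

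(i) Let $g$ be a step function with at least $r$ jumps, none at $x$. Let $\zeta_n$ be either $z_{g,n}$ or $z_{g,n}+z_n$. By (2.1), $\zeta_n^{(m)}\to0$ weakly. Near each jump, $D_if_{\zeta_n}$ tends to a nonzero multiple of the $(m+i-1)$th derivative of a point mass. By Lemma 2.1 it has at least $i$ sign changes there for large $n$.

Since $r>c_0$, Theorem 1.1 with $i$ large shows that $\zeta_n$ has $m$ zeros in a fixed bounded interval. Hence $\zeta_n\to0$ locally uniformly. Subtracting gives $z_n(x_n)\to0$.

(ii) Lemma 2.2, applied to subsequences of $z_n$, shows that $\sigma_n(x_n)$ is bounded. We can therefore apply it to $C_n(x_n,\cdot)$. If $y$ is a weak limit of the $m$th derivatives, then for each step function $g$,
$$\int yg=\lim z_{g,n}(x_n)=\big((i\xi)^{-m}Qg\big)(x).$$
This determines $y$ and gives $(i\xi)^{-m}y=\Phi(\cdot-x)$.

(iii) Otherwise, along a subsequence, there are offending pairs $(x_n^l,y_n^l)\to(x^l,y^l)$, $l=1,\dots,r$, with the $x_n^l$ more than $2R+1$ apart. The $y^l$ are distinct. Random choice, as in Lemma 2.4, gives $\gamma_n^k\in[1,2]$ such that for every $l$,
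$$\Big|\sum_k\gamma_n^k\big[A_n(x_n^k,y_n^l)-\Psi(x_n^k-y_n^l)\big]\Big|\ge\frac{\epsilon}{4r}. \tag{2.5}$$
We may assume $\gamma_n^k\to\gamma^k$. The functions $\zeta_n=\sum\gamma_n^kC_n(x_n^k,\cdot)$ have $r$ breaks and tend to $\zeta=\sum\gamma^k\Phi(\cdot-x^k)\ne0$. By (1.5), $f_n=f_{\zeta_n}$ tends to $\sum\gamma^k\Psi(\cdot-x^k)$ as a distribution.

The functions $(i\xi)^{-j}\zeta$, $j\ge0$, have no common zero. Otherwise the Weierstrass theorem, in the variable $1/\xi$, would give $\hat\zeta=0$. Fix a compact interval $I$ containing the $y^l$ in its interior. By compactness, for some $j$ all zeros of $(i\xi)^{-j}\zeta$ in $I$ have multiplicity at most $j$. Lemma 2.2 and Rolle's theorem then show that $V_I(Z_{j,n})$ is bounded.

Theorem 1.1 now gives $V_I(D_if_n)\le c_0i+O(1)$, uniformly in $i$. Fix a large $i$. Since $r>c_0$, along a subsequence some $y^l$ has a fixed neighbourhood in which $D_if_n$ has at most $i-2$ sign changes. By Lemma 2.1 and $i-2$ integrations, $D_2f_n$ is locally bounded in $L_1$ there. So the $f_n$ are equicontinuous near $y^l$ and converge uniformly. This contradicts (2.5).

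(iv) The $m$th difference with step $h$ is a functional $\int gz^{(m)}$, with $\|g\|_2$ proportional to $h^{m-1/2}$. Its norm is $(Q_ng,g)^{1/2}\to\|g\|_2$. That norm is also at most $2^m\max_{[0,mh]}\sigma_n$. ∎

## 3. Examples of Totally Positive Kernels

In each example the data must leave room on the left for the $\tau_j$. They need not be bounded on the right. Either variable may be reflected.

**3.1 Exponential kernels.** Let $K=p(t)q(s)e^{\phi(t)\psi(s)}$, where $p,q>0$, $\phi$ is strictly increasing, $q$ and $\psi$ are smooth, and $\psi'>0$. The kernel is totally positive [9], and its Wronskians are positive multiples of Vandermonde determinants. This covers $e^{-(t-s)^2}$, $e^{-ts}$, and $s^t$ with $a>0$.

**3.2 Kernels of Stieltjes type.** Let $K=(t+s)^{-\beta}$, with $\beta>0$ and $t>-a$. It is proportional to $\int_0^\infty e^{-tu}e^{-su}u^{\beta-1}du$, so (A1) follows from the composition formula for determinants. The Wronskians are again of Vandermonde type. A change of variables gives $\cosh^{-\beta}(t-s)$, which includes the logistic kernel.

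**3.3 Mixtures.** Let $\tilde K$ be one of these kernels, continuous in its first variable. Let $M$ be any continuous kernel with positive minors. Then $\int M(t,u)\tilde K(u,s)du$, taken over a compact interval, satisfies (A1)–(A3) by the composition formula.

## 4. The Main Theorem

Consider a sequence of problems satisfying (A1)–(A3), with $K,m,\mathcal H$ fixed. The data points, weights and $\alpha_n\ge0$ may vary freely. Assume that
$$\sigma_n\to0\quad\text{uniformly on a closed interval }J\subset(a,b). \tag{4.1}$$
The function $\sigma_n$ is positive and continuous on $(a,b)$. Define the local bandwidth $\omega_n(s)$ by
$$\sigma_n^2(s)=\frac1{(2m-1)\pi\,\omega_n(s)^{2m-1}}.$$

The bandwidth may have different orders of magnitude at different points. The next lemma allows us to handle this.

**Lemma 4.1.** *Let $\alpha_n>0$. There are $B,\eta>0$ such that for every $L\ge1$, all large $n$ and all $s\in J$, the set $\{\omega_n\le B\omega_n(s)\}$ fills at least a fraction $\eta$ of the interval $|s'-s|\le L/\omega_n(s)$.*

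*Proof.* Suppose not, and rescale about the offending points with $\lambda=\omega_n(s)$. For each $k$ we get $L_k\ge1$ and infinitely many $n$ for which $\sigma_n^2(0)=\Phi(0)$, while $\sigma_n\le1/k$ on $[-L_k,L_k]$ outside a set of measure $L_k/k$.

In any blow-up, if $\sigma_n\to0$ in measure on a bounded interval, then it does so uniformly. Indeed, a function of norm 1 is bounded by $\sigma_n$, and is a polynomial of degree $<m$ plus a member of a bounded equicontinuous family. Convergence in measure forces the polynomials to be bounded too, and uniform convergence follows. In particular $L_k\to\infty$. Also, if $\sigma_n\to0$ on all bounded intervals, then $z_{g,n}\to0$ locally uniformly for each $g$, so $P_n\to1$.

Choose $j=j(k)\to\infty$ with $L_k/k=o(j)$ and $j=o(L_k)$. Let $P^j$ be a limit of the $P_n$ for fixed $k$. Fix an interval $I$, and let $\rho_k\to\infty$ slowly. By averaging, there are $x_{k,n}\in jI$ such that the exceptional set within $\rho_k$ of $x_{k,n}$ has measure $o(1)$ as $k\to\infty$, uniformly in $n$.

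Let $x_j$ be a limit point of $x_{k,n}$ as $n\to\infty$. The preceding paragraph, applied to a diagonal sequence, shows that $P^j$ recentred at $x_j$ tends to 1. So the $P^j$ reproduce the identity. Lemma 2.6 then applies with every $\omega$, and every limit of the $P^j$ is 1. A diagonal blow-up therefore has limit 1 and $\sigma_n^2(0)=\Phi(0)$, contrary to Lemma 2.8(i). ∎

**Theorem 4.2.** *Assume (A1)–(A3) and (4.1). Fix $R>0$ and write $\omega=\omega_n(s)$. Then both*
$$\sup_{|x|,|y|\le R}\Big|\omega^{2m-1}C_n\Big(s+\frac x\omega,s+\frac y\omega\Big)-\Phi(x-y)\Big|$$
*and*
$$\sup_{|x|,|y|\le R}\Big|\frac1\omega A_n\Big(s+\frac x\omega,s+\frac y\omega\Big)-\frac{\sin(x-y)}{\pi(x-y)}\Big|$$
*tend to zero in measure on $J$. In particular, (1.4) holds in measure on $J$.*

*Proof.* By continuity at $\alpha=0$, we may replace a vanishing $\alpha_n$ by a sufficiently small positive one. Fix $\epsilon>0$, and let $E_n\subset J$ be the set where one of the suprema exceeds $\epsilon$. Call $|I|\inf_I\omega_n$ the *size* of an interval $I\subset J$. Put
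$$\beta=\lim_{M\to\infty}\ \sup\Big\{\frac{|E_n\cap I|}{|I|}:\ n\ge M,\ I\text{ has size}\ge M\Big\}.$$
The size of $J$ tends to infinity, so it suffices to prove $\beta=0$.

Along a subsequence, take intervals $J_n$ whose sizes tend to infinity and in which the density of $E_n$ tends to $\beta$. Let $L_n\to\infty$ so slowly that Lemma 4.1 holds with $L=L_n$, and that $L_n$ is negligible compared with the size of $J_n$. A *window* is an interval $|s'-s|<L_n/\omega_n(s)$, contained in $J_n$, on which $\omega_n\ge\omega_n(s)/2$.

*Step 1: the density of $E_n$ in a window is at most $(1-\eta)\beta+o(1)$, uniformly.*

Take any sequence of windows, and let $\lambda_n$ be the bandwidth at the midpoint. Blow up with scale $\lambda_n$ about a point $s_n$ chosen uniformly in the window. (This use of a random centre is in the spirit of [2].) Along a subsequence, the joint law of $P_n$ and the relative position of $s_n$ converges. By Skorokhod's representation we may assume almost sure convergence, with $P_n\to P\in\mathcal L$.

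Since $L_n\to\infty$, the law of $P$ is translation invariant. Apply Birkhoff's theorem to a countable base of open sets. Almost surely, the translates of $P$ visit each basic neighbourhood of $P$ with a positive limiting frequency, on both half lines. Every $jI$ thus contains a visit when $j$ is large, so $P$ reproduces itself. By Lemma 2.7, $P=\Pi_\Omega$ for a random $\Omega$.

The rescaled $\sigma_n$ is bounded on the window, so $\Omega>0$ by Lemma 2.8(iv). On the event $\Omega=\infty$, Lemma 2.8(i) gives $\omega_n(s_n)/\lambda_n\to\infty$. By Lemma 4.1, this event has probability at most $1-\eta$.

Let $\delta_n$ be the density of $E_n$ in $[s_n,s_n+\ell/\lambda_n]$. Its expectation differs by $o(1)$ from the density in the window. If $\Omega=\infty$, the size of this interval tends to infinity, so $\limsup\delta_n\le\beta$. If $\Omega<\infty$, then Lemma 2.8(ii) and (iii), after dilation, give $\limsup\delta_n=O(1/\ell)$, with a constant depending on $\Omega$, $R$ and $m$. Apply Fatou's lemma to $1-\delta_n$ and then let $\ell\to\infty$. This proves Step 1.

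*Step 2: the windows cover $J_n$, except for the points within $2L_n/\inf_{J_n}\omega_n$ of its ends.*

We use a doubling argument, as in [14]. Start from any other point $s^0\in J_n$. If some $s'$ within $L_n/\omega_n(s^k)$ of $s^k$ has $\omega_n(s')<\omega_n(s^k)/2$, put $s^{k+1}=s'$. Summing a geometric series gives $|s^k-s^0|<L_n/\omega_n(s^k)$. So the process stays in $J_n$ and stops, and its last point is the midpoint of a window containing $s^0$.

*Step 3: conclusion.*

Take a minimal finite subcover by windows, numbered from left to right. The odd windows are disjoint, and so are the even ones. One of these two families has total length at least $(\frac12-o(1))|J_n|$. Apply Step 1 to that family.

The rest of the covered set consists of intervals, at most one in each window of the other family. Those shorter than $L_n^{-1/2}$ times their window have total length $o(|J_n|)$. The others have size at least $L_n^{1/2}$, so $E_n$ has density at most $\beta+o(1)$ in them. Adding up gives $\beta\le(1-\eta/2)\beta$. Hence $\beta=0$.

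Finally, $x=y=0$ gives $\pi A_n(s,s)/\omega_n(s)\to1$ in measure, which is (1.4). ∎

**Example 4.3.** Let $K=e^{ts}$, $S=[-1,1]$ and $\alpha=0$. Take any $n$ distinct data points in a fixed bounded set. Then, in measure,
$$n^{2m-1}\sigma_n^2(s)\to\frac{(1-s^2)^{m-1/2}}{(2m-1)\pi}.$$

To see this, let $U$ be the span of the $e^{t_is}$. On $L_2(S)$, $P_n$ is the projection onto a subspace of codimension at most $2m$ in the $(n+m)$-dimensional space $\{p:p^{(m)}\in U\}$, which contains $U$. Interpolation of $e^{ts}$ in $t$, followed by Cauchy's estimate at $t=0$, shows that $s^k$ is within $k!\,e^{O(n)}/n!$ of $U$. So polynomials of unit norm and degree $<(1-\epsilon)n$ are within $o(1)$ of $U$.

Let $\Pi$ be the projection onto polynomials of degree $<n$. Comparing dimensions gives $\|P_n-\Pi\|^2=o(n)$ in the Hilbert–Schmidt norm. For a test function $\phi$ and $\phi_s=\sqrt n\,\phi(n(\cdot-s))$, it follows that $\int\|(P_n-\Pi)\phi_s\|_2^2ds\to0$. The Legendre kernel has, on scale $n$, the sine limit with $\Omega=(1-s^2)^{-1/2}$ [12]. So $P_n$ has the same limit in measure. Now apply Lemma 2.8(ii), after replacing $\alpha=0$ by sufficiently small positive values.

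## 5. The Choice of α and Quadrature Error

**Theorem 5.1.** *Assume (A1)–(A3), (4.1) and $\alpha_n>0$. Fix $c,\rho>0$. The following hold, with each $o(1)$ tending to zero in measure on $J$.*

*(i) Replacing $\alpha_n$ by $c\alpha_n$ multiplies $\sigma_n(s)$ by $1+o(1)$.*

*(ii) Let $\|z^{(m)}\|_2\le1$ and $\sum d_ie_i^2\le\rho^2\alpha_n$. The worst case error of $\hat z(s)$, and the least worst case error of any method, are both $(1+o(1))\sigma_n(s)$.*

*(iii) Let the data be exact, but let (1.2) be formed with quadrature formulae $\tilde\Lambda_i$ satisfying*
$$\sum d_i(\Lambda_iz-\tilde\Lambda_iz)^2\le\rho^2\alpha_n\|z^{(m)}\|_2^2,\qquad z\in\mathcal H.$$
*Then the error at $s$ is at most $(1+o(1))\sqrt{1+\rho^2}\,\sigma_n(s)\|z^{(m)}\|_2$.*

*Proof.* Put $z^*=C_s/\sigma_n(s)$ and $\theta=|\Lambda z^*|_w$. We first show that $\theta\to0$ in measure. At points where the limits of Theorem 4.2 hold for $R$ tending slowly to infinity, the rescaled $C_s$ tends to $\Phi$ locally uniformly. Its squared norm is $\Phi(0)$, and also $\int(\Phi^{(m)})^2=\Phi(0)$. By weak lower semicontinuity, the derivative term accounts for the whole norm in the limit. So the data term tends to zero.

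By (1.3) and the reproducing property,
$$|z(s)-\hat z(s)|\le\sigma_n(s)\big(\|z^{(m)}\|_2+\theta|e|_w\big), \tag{5.1}$$
$$|z(s)|\le\sigma_n(s)\big(\|z^{(m)}\|_2+\theta|\Lambda z|_w\big). \tag{5.2}$$

(i) By (5.2), the new value of $\sigma_n^2$ is at most $(1+c\theta^2)$ times the old one. Testing with $z^*$ shows that it is at least $(1+\theta^2/c)^{-1}$ times the old one.

(ii) The upper bound is (5.1). When $\theta\le\rho$, both $z^*$ and $-z^*$ are compatible with zero data. Their values at $s$ are $\pm\sigma_n(s)$, which gives the lower bound.

(iii) Let $\tilde\sigma_n$ be the error bound for the functionals $\tilde\Lambda_i$. Substituting $|\Lambda z|_w\le|\tilde\Lambda z|_w+\rho\|z^{(m)}\|_2$ in (5.2) gives
$$\tilde\sigma_n^2\le\big((1+\rho\theta)^2+\theta^2\big)\sigma_n^2.$$
Now apply (1.3) to the $\tilde\Lambda_i$, with $e=\Lambda z-\tilde\Lambda z$. ∎

For these kernels, then, only the order of magnitude of $\alpha$ matters asymptotically. This supports the advice in [17] to work from a rough estimate of the quadrature error.

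## 6. Statistical Estimation

Suppose $\mathcal H$ is defined by zero initial values at $a$. Then $C$ is the posterior covariance for an $(m-1)$-fold integrated Wiener prior and independent normal errors with variances $1/w_i$; compare [17, §6]. Theorem 4.2 says that, near most points, the rescaled posterior error is asymptotically a stationary Gaussian process. Its spectral density is that of the prior with all frequencies below the local bandwidth removed. The same variance gives the minimax risk, for any $\mathcal H$.

**Theorem 6.1.** *Assume (A1)–(A3), (4.1) and $\alpha_n>0$. Let the $e_i$ be independent and normal, with mean zero and variances $\rho^2\alpha_n/d_i$, where $\rho>0$ is fixed. Over the class $\{z\in\mathcal H:\|z^{(m)}\|_2\le1\}$, the maximum mean square error of $\hat z(s)$ and the minimax mean square error among all estimators are both $(1+o(1))\sigma_n^2(s)$, in measure on $J$.*

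*Proof.* By (1.3), the squared bias is at most $\sigma_n^2(s)$, and the variance is $\rho^2\theta^2\sigma_n^2(s)$. This gives the upper bound.

Let $p_\pm$ be the densities of the data under $\pm z^*$. The two mean vectors are $2\theta/\rho$ apart in standard units, so $\int\min(p_+,p_-)\to1$ in measure. For any estimator, the average of its risks at $\pm z^*$ is at least $\sigma_n^2(s)\int\min(p_+,p_-)$. ∎
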